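# Tight Bounds for Robust Cost Colorings

Claude

*Autonomous unpublished manuscript*

**Abstract**

In cost coloring, each color class of a vertex-weighted graph is charged a function of its total weight. A coloring is *ρ-robust* if it is within a factor ρ of optimal for all monotone concave cost functions at once. Fukunaga, Halldórsson and Nagamochi computed 4-robust colorings of interval graphs and 6-robust colorings of perfect graphs. We give polynomial time algorithms with ratio 2 on interval graphs and ratio 4 on perfect graphs. Both constants are best possible, regardless of running time and even for unit weights. The lower bound of 4 holds on chordal graphs, and it settles their question about the best ratio on general graphs. For random colorings, measured by expected cost, the best ratios are 2 on interval graphs and $e$ on perfect graphs. On these two classes we also halve the known ratios for monotone sub-additive costs and, under uniform weights, for arbitrary monotone costs.

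## 1 Introduction

A schedule of jobs with fixed start and finish times is a coloring of an interval graph, with one color for each machine. Under volume discounts, the price of a machine is a concave function of the total weight of its jobs. The scheduler may not know this function, or it may change after the schedule is made. One then wants a single schedule that is good under every such tariff.

Fukunaga, Halldórsson and Nagamochi [7] showed that such schedules exist. By repeatedly extracting a maximum weight $2^i$-colorable subgraph, they color any weighted interval graph within a factor 4 of optimal for all monotone concave functions simultaneously. They obtain the factor 6 on perfect graphs, and the factor 4 on all graphs if running time is ignored. Their lower bounds are $4/3$ on the asymptotic ratio and $3/2$ on the absolute ratio, and they ask whether the gap can be closed. We determine the best ratio for interval, chordal, perfect and general graphs.

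**Our results** The main result is a polynomial time algorithm that finds a $(2-1/\chi)$-robust coloring of any weighted interval graph with chromatic number $\chi$. The same method gives 4-robust colorings of perfect graphs. The table lists our bounds. All cost functions are monotone, and all upper bounds are attained in polynomial time.

| Costs | Graphs | Ratio in [7] | New ratio | New lower bound |
|---|---|---|---|---|
| all concave | interval | 4 | 2 | 2, even in expectation |
| all concave | perfect | 6 | 4 | 4, on chordal graphs |
| all concave, in expectation | perfect | 6 | $e$ | $e$, on chordal graphs |
| all sub-additive | interval | 8 | 4 | |
| all sub-additive | perfect | 12 | 6 | |

For uniform weights, the ratios in the last two rows also hold for any one given monotone function. The lower bounds use unit weights and need no complexity assumption.

The algorithms do not compute large $k$-colorable subgraphs. Instead, they decompose the weights into cliques of nonincreasing size. The decomposition gives a lower bound on the optimum for every concave function. It also assigns ranks to the vertices, so that those of rank at most $k$ have clique number at most $k$. We show that a coloring is ρ-robust if it uses at most $\rho k$ colors on these vertices, for each $k$. This condition involves neither weights nor costs.

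**Some specific cost functions** The function that equals 1 on all positive weights counts colors. The *rent-or-buy* functions $\min(x,T)$ describe a machine that can be rented at unit rate or bought at price $T$. Any one of them can be optimized in polynomial time on interval graphs [8], yet our lower bounds use only these functions. For strictly concave functions, optimization on weighted interval graphs is NP-hard [7].

**Related work** Cardinal and Dumeunier [2] extend cost coloring to set cover. Muir and Toriello [12] study interval scheduling with concave costs by column generation. We know of no earlier improvement on the robustness ratios of [7].

Several of our tools are borrowed.

- Subtracting weight along a most heavily loaded clique is the local ratio step of Bar-Noy et al. [1] for loss minimization on intervals. An unweighted analogue is used by Cardinal et al. [3] to estimate graph entropy.
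- The partition of intervals into layers is due to Kierstead and Trotter [10]. Pemmaraju, Raman and Varadarajan [14] used it offline, with two colors per layer, to 2-approximate *max-coloring*, where a class costs its largest vertex weight.
- Geometrically growing palettes give the ratios 4 and $e$ for max-coloring perfect graphs, by Pemmaraju and Raman [13] and Epstein and Levin [6].

In max-coloring, the order in which to treat the vertices is simply the order of their weights. The new point in our upper bounds is that the clique decomposition supplies an equally good order for all concave functions of the *total* weight at once.

Our lower bound for interval graphs starts from a family constructed in [3] for another purpose. The bound for chordal graphs is a reduction from online bidding, in the spirit of the one given for incremental medians by Chrobak, Kenyon, Noga and Young [4, 5]. It encodes all plays of a coloring game in one graph, a device also used by Krawczyk and Walczak [11].

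**Organization of the paper** Section 2 gives the algorithms and analyzes them for concave and sub-additive costs. Section 3 treats monotone costs under uniform weights. Section 4 proves the lower bounds, and Section 5 lists open questions.

### 1.1 Notation

Let $G=(V,E)$ be a graph with $n$ vertices, positive weights $w_v$, and clique number $\omega$. Write $w(S)=\sum_{v\in S}w_v$, and $G[S]$ for the subgraph induced by $S$. A coloring is a partition of $V$ into independent sets, called classes. Interval graphs and chordal graphs are perfect. In a perfect graph $\chi=\omega$, and a maximum clique and an optimal coloring can be found in polynomial time [9].

A *cost function* is a nondecreasing $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. It may jump at 0. The cost of a coloring $C$ is $f(C)=\sum_{I\in C}f(w(I))$, and $OPT_f$ is the least cost of a coloring.

A coloring $C$ is *ρ-robust* if $f(C)\le\rho\cdot OPT_f$ for every concave cost function $f$. A random coloring is *ρ-robust in expectation* if $\mathbf E[f(C)]\le\rho\cdot OPT_f$ for every such $f$.

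Following [7], a cost function is *sub-additive* if $f(x)\le\lceil x/y\rceil f(y)$ for all $x,y>0$. This includes every cost function with $f(x+y)\le f(x)+f(y)$.

## 2 Robust Colorings for Concave and Sub-Additive Costs

All our algorithms begin with the following procedure, which gives each vertex $v$ a *rank* $r(v)$.

**Peel**$(G,w)$
  $V_1\leftarrow V$; $w'\leftarrow w$; $t\leftarrow1$
  while $V_t\ne\emptyset$ do
    Let $Q_t$ be a clique of maximum cardinality in $G[V_t]$
    $q_t\leftarrow|Q_t|$; $\delta_t\leftarrow\min_{v\in Q_t}w'_v$
    $w'_v\leftarrow w'_v-\delta_t$ for each $v\in Q_t$
    $r(v)\leftarrow q_t$ for each $v\in Q_t$ with $w'_v=0$
    $V_{t+1}\leftarrow\{v\in V_t:w'_v>0\}$; $t\leftarrow t+1$

Each iteration removes a vertex, so there are at most $n$ iterations. The procedure is therefore polynomial on perfect graphs. The following is immediate.

**Observation 2.1.** *We have $\omega=q_1\ge q_2\ge\cdots$, and $w_v=\sum_{t:\,v\in Q_t}\delta_t$ for every $v$. If $v\in Q_t$, then $r(v)\le q_t$.*

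For an interval graph, we fix a representation by closed intervals and continue as follows.

**Layer**$(G,w)$
  Compute ranks by Peel$(G,w)$
  for each interval $v$, in order of nondecreasing rank, do
    Put $v$ in layer $i$, for the least $i\ge1$ such that each point of $v$
      lies in at most $i-1$ earlier intervals of layers $1,\dots,i$
  Color each layer with the fewest possible colors, using new colors for each layer

**Theorem 2.1.** *On a weighted interval graph $G$, Layer runs in polynomial time and finds a $(2-1/\chi(G))$-robust coloring with at most $2\chi(G)-1$ colors.*

We need four lemmas. The first is the standard reduction to rent-or-buy functions.

**Lemma 2.1.** *On any finite subset of $[0,\infty)$, a concave cost function agrees with a nonnegative linear combination of functions $\min(x,T)$ with $T>0$.*

*Proof.* Let the points be $0=x_0<x_1<\dots<x_p$, adding 0 if necessary. Let $s_j$ be the slope of the chord of $f$ over $[x_{j-1},x_j]$, and put $s_{p+1}=0$. Then $s_1\ge\dots\ge s_{p+1}$. The function $\sum_{j=1}^p(s_j-s_{j+1})\min(x,x_j)$ vanishes at 0 and has slope $s_j$ on $[x_{j-1},x_j]$. □

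The next two lemmas hold for every graph. For integers $k\ge1$ and a cost function $f$, define

$$U_k=\{v:r(v)\le k\},\qquad \lambda_k=\sum_{t:\,q_t\ge k}\delta_t,\qquad \Lambda_f=\sum_{k\ge1}f(\lambda_k).$$

The sequence $\lambda_k$ is nonincreasing and vanishes for $k>\omega$. Exchanging the order of summation gives, for $k\ge0$,

$$\sum_{i>k}\lambda_i=\sum_{t:\,q_t>k}\delta_t(q_t-k).\tag{2.1}$$

In particular, $\sum_i\lambda_i=w(V)$.

**Lemma 2.2.**

*(a) Every clique of $G[U_k]$ has at most $k$ vertices.*

*(b) If all vertices of $S$ have rank at least $k$, then $w(S)=\sum_{t:\,q_t\ge k}\delta_t|S\cap Q_t|$. If $S$ is also independent, then $w(S)\le\lambda_k$.*

*(c) $\Lambda_f\le OPT_f$ for every concave cost function $f$.*

*Proof.* (a) If $U_k$ is nonempty, let $t$ be the first iteration with $q_t\le k$. Vertices removed earlier have rank above $k$. So $U_k\subseteq V_t$, and $G[V_t]$ has clique number $q_t$.

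(b) By Observation 2.1, $w(S)=\sum_t\delta_t|S\cap Q_t|$, and $S$ misses every $Q_t$ with $q_t<k$. An independent set has at most one vertex in each $Q_t$.

(c) We show that $\Lambda_f\le f(C)$ for each coloring $C$. Both sides are linear in $f$, so by Lemma 2.1 we may take $f(x)=\min(x,T)$. Let $k$ be the number of classes of weight at least $T$, and let $R$ be the union of the other classes. Each clique $Q_t$ has at least $q_t-k$ vertices in $R$. Hence, by (2.1),

$$f(C)=kT+w(R)\ \ge\ kT+\sum_{i>k}\lambda_i\ \ge\ \sum_i\min(\lambda_i,T).\qquad\square$$

For a coloring $C$, let $N_k$ be the number of classes that meet $U_k$, and put $N_0=0$.

**Lemma 2.3.** *If $N_k\le\rho k$ for $k=1,\dots,\omega$, then $C$ is ρ-robust. If $C$ is random and $\mathbf E[N_k]\le\rho k$ for these $k$, then $C$ is ρ-robust in expectation.*

*Proof.* Let $f$ be a concave cost function. Exactly $N_k-N_{k-1}$ classes have least rank $k$, and each of them weighs at most $\lambda_k$ by Lemma 2.2(b). Thus

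$$f(C)\le\sum_{k=1}^{\omega}(N_k-N_{k-1})f(\lambda_k)=\sum_{k=1}^{\omega}N_k\bigl(f(\lambda_k)-f(\lambda_{k+1})\bigr).$$

The differences $f(\lambda_k)-f(\lambda_{k+1})$ are nonnegative. So the last sum, or its expectation, is at most

$$\rho\sum_{k=1}^{\omega}k\bigl(f(\lambda_k)-f(\lambda_{k+1})\bigr)=\rho\Lambda_f\le\rho\cdot OPT_f.\qquad\square$$

The fourth lemma is essentially from [10, 14]. We include a proof for our form of the layering rule.

**Lemma 2.4.** *The coloring found by Layer satisfies $N_k\le2k-1$ for all $k\ge1$.*

*Proof.* An interval $v$ and all earlier intervals belong to $U_{r(v)}$. By Lemma 2.2(a), each point of $v$ lies in at most $r(v)-1$ earlier intervals. So the layer of $v$ is at most $r(v)$, and $U_k$ is contained in the first $k$ layers. Layer 1 is independent by the rule. It remains to show that each layer $i\ge2$ is 2-colorable.

Let $v$ be in layer $i$. Since $v$ was not put in layer $i-1$, some point $p\in v$ lies in at least $i-1$ intervals that precede $v$ and belong to layers $1,\dots,i-1$. Suppose another interval $u$ of layer $i$ contains $p$. When the later of $u$ and $v$ was placed, $p$ already lay in at least $i$ intervals of layers $1,\dots,i$. This contradicts the rule.

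Thus each interval of layer $i$ has a point that lies in no other interval of that layer. Three pairwise intersecting intervals share a point, and then one of them is contained in the union of the other two. So layer $i$ is a triangle-free interval graph, and it is 2-colorable. □

*Proof of Theorem 2.1.* By Lemma 2.4, $N_k\le2k-1\le(2-1/\omega)k$ for $k\le\omega=\chi(G)$. Lemma 2.3 gives the ratio. The number of colors is $N_\omega\le2\omega-1$. The layering rule need only be tested at endpoints of intervals, so the running time is polynomial. □

**Perfect graphs:** Here we replace the layers by blocks of consecutive ranks. Given an unbounded sequence of integers $1\le b_0\le b_1\le\cdots$, algorithm **Block** runs Peel and forms the sets

$$U_{b_0},\quad U_{b_1}\setminus U_{b_0},\quad U_{b_2}\setminus U_{b_1},\quad\dots$$

It colors each nonempty one with the fewest possible colors, using new colors for each set.

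**Theorem 2.2.** *Let $G$ be a weighted perfect graph.*

*(a) With $b_j=2^j$, Block finds a 4-robust coloring in polynomial time.*

*(b) With $b_j=\lfloor e^{j+\theta}\rfloor$ and $\theta$ uniform in $[0,1)$, its coloring is $e$-robust in expectation.*

*Proof.* By perfection and Lemma 2.2(a), block $j$ uses at most $b_j$ colors. Hence $N_k\le b_0+\dots+b_J$, where $J$ is the least index with $b_J\ge k$.

In (a) we have $2^J<2k$, so $N_k<2^{J+1}<4k$.

In (b) we have $J=\lceil\ln k-\theta\rceil$, so $J+\theta-\ln k$ is uniform in $[0,1)$. Therefore $\mathbf E[e^{J+\theta}]=(e-1)k$, and

$$\mathbf E[N_k]\le\mathbf E\left[\frac{e^{J+\theta+1}-e^{\theta}}{e-1}\right]=ek-1.$$

Both claims now follow from Lemma 2.3. □

**Remark:** The blocks in (b) depend only on the position of θ among the fractional parts of $\ln1,\dots,\ln\omega$, so there are at most ω outcomes. Since $N_k\le n$, the slack in $ek-1$ absorbs the error of computing these breakpoints to inverse polynomial precision. We can thus sample the coloring, or list all outcomes, in polynomial time. For any one given concave function, the best outcome is a deterministic $e$-approximation.

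**Sub-additive cost functions:** In [7], a sub-additive function is replaced by a concave one at the loss of a factor 2. We do the same on interval graphs. On perfect graphs we lose only $3/2$, because the bound of Theorem 2.2(a) still holds when the weight of each of our classes is doubled. From now on, Block uses $b_j=2^j$.

**Lemma 2.5.** *Let $C$ be the coloring found by Block on a perfect graph. Then $\sum_{I\in C}g(2w(I))\le4\Lambda_g$ for every concave cost function $g$.*

*Proof.* By Lemma 2.1, we may take $g(x)=\min(x,T)$. Let $k$ be the number of indices $i$ with $\lambda_i>T$. If $k=0$, the left side is at most $2w(V)=2\Lambda_g$.

Otherwise, let $K$ be the power of two with $k\le K<2k$. Put $a=\lambda_{K+1}$ and $L=\sum_{i>K}\lambda_i$. Then $a\le T$, and

$$4\Lambda_g\ge4kT+4(K-k)a+4L.\tag{2.2}$$

The set $U_K$ is a union of fewer than $2K$ classes. By Lemma 2.2(b) and (2.1), the remaining vertices weigh at most $\sum_{t:\,q_t>K}\delta_tq_t=Ka+L$ in total. Hence

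$$\sum_{I\in C}g(2w(I))\le2KT+2Ka+2L.\tag{2.3}$$

The right side of (2.2) minus that of (2.3) is $(4k-2K)(T-a)+2L\ge0$. □

**Lemma 2.6.** *Let $f$ be any cost function, and let $Y\subseteq(0,\infty)$ contain the weight of every nonempty independent set of $G$. Define $g(0)=0$ and*

$$g(x)=\inf_{y\in Y}\left(1+\frac xy\right)f(y)\qquad(x>0).$$

*Then the coloring $C$ of Layer on an interval graph satisfies $g(C)\le4\,OPT_f$. The coloring $C$ of Block on a perfect graph satisfies $g(C)\le6\,OPT_f$.*

*Proof.* On $(0,\infty)$, $g$ is an infimum of nonnegative nondecreasing affine functions. So $g$ is a concave cost function, and so is $\tilde g(x)=g(x/2)$. For $y\in Y$ we have $g(y)\le2f(y)$ and $\tilde g(y)\le\frac32f(y)$. Applied to an optimal coloring for $f$, these give $OPT_g\le2\,OPT_f$ and $OPT_{\tilde g}\le\frac32OPT_f$.

The first claim now follows from Theorem 2.1. For the second, Lemmas 2.5 and 2.2(c) give

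$$g(C)=\sum_{I\in C}\tilde g(2w(I))\le4\,OPT_{\tilde g}\le6\,OPT_f.\qquad\square$$

**Theorem 2.3.** *On weighted interval graphs, the coloring of Layer is within a factor 4 of optimal for all sub-additive cost functions simultaneously. On weighted perfect graphs, the same holds for Block with the factor 6.*

*Proof.* Take $Y=(0,\infty)$ in Lemma 2.6. A sub-additive $f$ satisfies $f(x)\le\lceil x/y\rceil f(y)\le(1+x/y)f(y)$ for all $y>0$. So $f\le g$. □

## 3 Monotone Cost Functions with Uniform Weights

A monotone function may penalize large classes, so the coloring must now depend on the function. As in [7], we obtain it by splitting the classes of a robust coloring.

**Theorem 3.1.** *Let $G$ have uniform weights, and let $f$ be any monotone cost function, given by its values at the $n$ possible class weights. A coloring of cost at most $4\,OPT_f$ can be found in polynomial time if $G$ is an interval graph, and one of cost at most $6\,OPT_f$ if $G$ is perfect.*

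*Proof.* Scale the weights to 1, and take $Y=\{1,\dots,n\}$ in Lemma 2.6. Let $C$ be the coloring of Layer or Block, respectively. For each $I\in C$, choose $y\in Y$ attaining the minimum in $g(|I|)$. Split $I$ into $\lceil|I|/y\rceil$ sets of size at most $y$. By monotonicity, these sets cost at most $(1+|I|/y)f(y)=g(|I|)$ together. The new coloring thus costs at most $g(C)$, and Lemma 2.6 applies. □

## 4 Limits of Robustness

We now show that the constants 2, 4 and $e$ cannot be lowered.

**Theorem 4.1.** *For every $\rho<2$, there is an interval graph with unit weights that has no ρ-robust coloring, even in expectation.*

**Theorem 4.2.** *For every $\rho<4$, there is a chordal graph with unit weights that has no ρ-robust coloring. For every $\rho<e$, there is one on which no random coloring is ρ-robust in expectation.*

Both proofs use a converse of Lemma 2.3. Let $H$ be a graph whose vertices have *levels* $\ell(v)\in\{1,\dots,h\}$. Let $k_1,\dots,k_h$ be positive integers such that the vertices of level at most $i$ induce a $k_i$-colorable graph. In this section, for a coloring of $H$, $N_i$ is the number of colors that appear on levels $1,\dots,i$, and $N_0=0$.

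For an integer $M\ge1$, define a graph $H^M$ with unit weights as follows.

- Its vertices are the pairs $(v,s)$, where $v\in V(H)$ and $s$ is a string of length $h-\ell(v)$ over $\{1,\dots,M\}$. The level of $(v,s)$ is $\ell(v)$.
- Vertices $(u,s)$ and $(v,s')$ are adjacent when $uv\in E(H)$ and one of $s,s'$ is a prefix of the other, equality included.

**Lemma 4.1.** *Let $0<\rho<\sigma$. The following hold for all sufficiently large $M$.*

*(a) If $H^M$ has a ρ-robust coloring, then $H$ has a coloring with $N_i\le\sigma k_i$ for all $i$.*

*(b) If $H^M$ has a random coloring that is ρ-robust in expectation, then $H$ has a random coloring with $\mathbf E[N_i]\le\sigma k_i$ for all $i$.*

*Proof.* Let $T_i=M^{h-i-1/2}$ and $f_i(x)=\min(1,x/T_i)$. The vertices of $H^M$ of level at most $i$ can be $k_i$-colored according to their first coordinates. There are at most $|V(H)|M^{h-i-1}$ other vertices, and we may give each its own color. Hence $OPT_{f_i}\le k_i+|V(H)|/\sqrt M$. For large $M$, this gives $\rho\cdot OPT_{f_i}\le\sigma k_i$ for all $i$.

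Let $C$ be a coloring of $H^M$, and choose a string $s$ of length $h-1$ uniformly at random. The vertices whose strings are prefixes of $s$ induce a copy of $H$, which inherits a coloring from $C$. A given vertex of level at most $i$ lies in this copy with probability at most $M^{-(h-i)}=1/(T_i\sqrt M)$. So a class $I\in C$ is counted in $N_i$ with probability at most

$$\min\left(1,\frac{|I|}{T_i\sqrt M}\right)\le f_i(|I|).\tag{4.1}$$

Summing over the classes gives $\mathbf E_s[N_i]\le f_i(C)$. Taking the expectation over $C$ proves (b).

For (a), let $C$ be ρ-robust. At most $f_i(C)\le\sigma k_i$ classes have size $T_i$ or more. For each smaller class, the left side of (4.1) equals $f_i(|I|)/\sqrt M$. So the probability that some smaller class is counted in $N_i$ is at most $\sigma k_i/\sqrt M$. For large $M$, these probabilities sum over $i$ to less than 1. Some copy of $H$ then has $N_i\le\sigma k_i$ for all $i$. □

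**Interval graphs** We use the following graphs from [3, Section 4]. The graph $H_1$ is one vertex of level 1. For $h\ge2$, $H_h$ consists of two copies of $H_{h-1}$ and a central clique of $2^{h-1}$ vertices of level $h$. One half of the clique is completely joined to the first copy, and the other half to the second.

*Proof of Theorem 4.1.* The graph $H_i$ is $2^{i-1}$-colorable by induction, since each copy of $H_{i-1}$ can use the colors of the opposite half of the clique. Levels $1,\dots,i$ of $H_h$ induce disjoint copies of $H_i$. We may therefore take $k_i=2^{i-1}$.

Also by induction, $H_h^M$ is an interval graph. It consists of the central clique, with each half completely joined to its own $M$ disjoint copies of $H_{h-1}^M$. Represent the two halves by $[-1,0]$ and $[0,1]$. Place their copies in disjoint subintervals of $(-1,0)$ and $(0,1)$, respectively.

The vertices of $H_h$ of level at least $i$ can be covered by $2^{h-i}$ cliques. For $h=i$, the central clique does this. For $h>i$, take the covers of the two copies, and add each half of the central clique to one clique in the cover of its copy. So a color class of least level $i$ has at most $2^{h-i}$ vertices. As $H_h$ has $h2^{h-1}$ vertices, every coloring satisfies

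$$h2^{h-1}\le\sum_{i=1}^h(N_i-N_{i-1})2^{h-i}=N_h+\sum_{i=1}^{h-1}N_i2^{h-i-1}.$$

If $\mathbf E[N_i]\le\sigma2^{i-1}$ for all $i$, the right side has expectation at most $\sigma(h+1)2^{h-2}$. This forces $\sigma\ge2h/(h+1)$. Given $\rho<2$, choose $h$ and σ with $\rho<\sigma<2h/(h+1)$, and apply Lemma 4.1(b). □

**Chordal graphs** Fix $h$. Call a vertex set *admissible* if, for each $j\in\{1,\dots,h\}$, it has at most $j$ vertices of level at most $j$. Let $F_h$ be the graph built by the call Grow$(h,\emptyset)$. In each call, $K$ is an admissible clique whose vertices have levels above $i$.

**Grow**$(i,K)$
  $Q\leftarrow K$
  while $Q$ stays admissible with one more vertex of level $i$ do
    Create a vertex of level $i$, join it to all of $Q$, and add it to $Q$
  if $i>1$ then call Grow$(i-1,K')$ for every $K'\subseteq Q$

We refer to the final $Q$ as the clique of the call. A call may create no vertices.

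**Lemma 4.2.** *The graphs $F_h$ and $F_h^M$ are chordal. Levels $1,\dots,i$ of $F_h$ induce an $i$-colorable graph.*

*Proof.* Let $v$ be created in a call with clique $Q$. Its neighbors of level at least $\ell(v)$ are exactly the vertices of $Q\setminus\{v\}$. In $F_h^M$, the neighbors of $(v,s)$ of level at least $\ell(v)$ are the pairs $(u,s')$ with $u\in Q\setminus\{v\}$ and $s'$ the prefix of $s$ of length $h-\ell(u)$. These are pairwise adjacent. So in both graphs, any order by nondecreasing level is a perfect elimination order, and both graphs are chordal.

Each clique of $F_h$ lies in the clique of the call that created one of its vertices of least level. It is therefore admissible. Levels $1,\dots,i$ thus have clique number at most $i$, and chordal graphs are perfect. □

**Lemma 4.3.** *For every coloring of $F_h$, there are integers $0=d_0<d_1<\dots<d_m=h$ such that*

$$N_i\ge\sum_{j\ge1:\ d_{j-1}<i}d_j\qquad\text{for }i=1,\dots,h.\tag{4.2}$$

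*Proof.* Let $P_i$ be the set of colors on levels $1,\dots,i$. Then $P_1\subseteq\dots\subseteq P_h$ and $|P_i|=N_i$. We follow one branch of the recursion. Let $Q_h$ be the clique of the first call. Given $Q_{i+1}$, let $K_i$ be the set of its vertices with colors in $P_i$, and let $Q_i$ be the clique of the child call Grow$(i,K_i)$. All colors on $Q_i$ belong to $P_i$.

We claim that the vertices of $Q_1\cup\dots\cup Q_h$ have distinct colors. Suppose two of them, $u$ and $v$, share a color, with $\ell(u)\ge\ell(v)=i$. Then $v\in Q_i$ and $u\in Q_{\ell(u)}$. The common color is in $P_i$, so $u$ is kept at every step from $Q_{\ell(u)}$ down to $Q_i$. But then $u$ and $v$ are adjacent, a contradiction.

No further vertex of level $i$ could be added to $Q_i$. Hence there is $\tau(i)\in\{i,\dots,h\}$ such that $Q_i$ has exactly $\tau(i)$ vertices of level at most $\tau(i)$. Let $S_i$ be the set of these vertices. Their levels lie in $[i,\tau(i)]$.

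Put $d_0=0$ and $d_j=\tau(d_{j-1}+1)$, until $h$ is reached. The set $S_{d_{j-1}+1}$ has $d_j$ vertices, with levels in $(d_{j-1},d_j]$. These sets are therefore disjoint for different $j$. When $d_{j-1}<i$, the colors of $S_{d_{j-1}+1}$ lie in $P_i$. Together with the claim, this gives (4.2). □

The right side of (4.2) is what the bids $d_1,d_2,\dots$ pay against the threshold $i$ in online bidding. The optimal ratios for that problem are 4 for deterministic and $e$ for randomized strategies [4, 5]. We include short proofs of the two lower bounds. The deterministic one follows the argument that [4] credits to Azar.

*Proof of Theorem 4.2.* We apply Lemmas 4.1 and 4.2 with $k_i=i$. It suffices to show, for large $h$, that no coloring of $F_h$ has $N_i\le\sigma i$ for all $i$ when $\sigma<4$, and that no random coloring has $\mathbf E[N_i]\le\sigma i$ for all $i$ when $\sigma<e$.

Suppose first that $N_i\le\sigma i$ for all $i$, where $\sigma<4$. Let $B_j=d_1+\dots+d_j$. Taking $i=d_{j-1}+1$ in (4.2) gives $B_j\le\sigma(d_{j-1}+1)$. In particular $d_j+1\le5(d_{j-1}+1)$, so $m\ge\log_5(h+1)$.

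Fix $\sigma'\in(\sigma,4)$ and an integer $j_0\ge2$ such that $\sigma(d+1)\le\sigma'd$ for all $d\ge j_0$. Since $d_j\ge j$, we have $B_{j+1}\le\sigma'(B_j-B_{j-1})$ for $j_0\le j<m$. For these $j$, the ratios $z_j=B_j/B_{j-1}>1$ satisfy

$$z_{j+1}\le\sigma'\left(1-\frac1{z_j}\right)\le\min\left(\sigma',\frac{\sigma'}4z_j\right),$$

where we used $1-1/z\le z/4$. For large $h$ we get $1<z_m\le\sigma'(\sigma'/4)^{m-j_0-1}$. This is a contradiction, since $m\to\infty$ with $h$.

Now suppose that $\mathbf E[N_i]\le\sigma i$ for all $i$. Let $\pi_i=1/(i(i+1))$ for $i<h$, and $\pi_h=1/h$. Then $\sum_{i=a}^h\pi_i=1/a$ and $\sum_{i=1}^h i\pi_i\le1+\ln h$. For $1\le a<b$, the inequality $x\ge e\ln x$ gives

$$\frac{b-1}a\ge e\left(1-\frac1b\right)\ln\frac ba\ge e\int_a^b\left(1-\frac1x\right)\frac{dx}x.$$

Use this with $a=d_{j-1}+1$ and $b=d_j+1$. By (4.2), every coloring satisfies

$$\sum_{i=1}^h\pi_iN_i\ge\sum_{j=1}^m\frac{d_j}{d_{j-1}+1}\ge e\int_1^{h+1}\left(1-\frac1x\right)\frac{dx}x\ge e\bigl(\ln(h+1)-1\bigr).$$

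Taking expectations yields $\sigma(1+\ln h)\ge e(\ln(h+1)-1)$. For $\sigma<e$, this fails when $h$ is large. □

Every weighted graph has a 4-robust coloring [7, Corollary 2.1]. Theorem 4.2 therefore answers the first open question of [7].

**Corollary 4.1.** *The least ρ such that every weighted graph has a ρ-robust coloring is 4.*

## 5 Conclusions

For monotone concave costs, the best robustness ratio is 2 on interval graphs, and 4 on chordal, perfect and general graphs. Except on general graphs, it is attained in polynomial time. Several questions remain.

- What are the best ratios for sub-additive costs? They lie between 2 and 4 on interval graphs, and between 4 and 6 on perfect graphs.
- Do comparability graphs or co-comparability graphs admit a robustness ratio below 4?
- Our lower bounds concern colorings that serve all cost functions at once. If one arbitrary concave function is given with the input, can a polynomial time algorithm on interval graphs achieve a constant below 2?
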